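\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem*{remark*}{Remark}

\newcommand{\h}{{\rm h}}
\newcommand{\cc}{{\rm c}}
\newcommand{\rr}{{\rm r}}

\title{Safe Trajectory Tracking of the Two-Phase Stefan Problem in Any Dimension: A Necessary and Sufficient Condition for Energy-Shaping Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which safe trajectories of the classical two-phase Stefan problem are tracked by energy-shaping control, in any space dimension. The material is driven by one boundary heater and one boundary cooler, and safety means that both inputs are nonnegative. The reference is any bounded weak solution with bounded nonnegative inputs. No regularity of its interface and no persistency of excitation are assumed. For every gain, we prove that the reference is tracked from all initial times and all bounded states if and only if either an infinite amount of heat passes through the material, or the limiting energy is that of a single phase. The tracking error is bounded by an explicit function of the heat $Q(t)$ supplied up to time $t$. If the reference interface stays away from the actuators, and the steady conduction profile has no critical point between them, the error is at most $Ce^{-\gamma Q(t)}$, however slowly or intermittently the heat is supplied. The constants are uniform on bounded sets of initial states. An example shows that with a critical point the decay can be no faster than algebraic.
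\end{abstract}

\section{INTRODUCTION}

The Stefan problem describes heat conduction in a material that melts or solidifies. It couples a parabolic partial differential equation (PDE) in each phase with a law of motion for the interface, and it is the basic model for the control of casting, crystal growth, and additive manufacturing \cite{KKbook}.

Feedback designs with stability proofs have been developed mainly in one space dimension. They include enthalpy-based control \cite{petrus12}, PDE backstepping \cite{KDK}, and energy-shaping regulation of the two-phase problem \cite{KKtwo}. In two dimensions, numerical optimal control was studied in \cite{hinze}, and controllability of a linearized model with surface tension in \cite{GM}.

For trajectory tracking in one dimension, references were constructed by power series in \cite{dunbar}, feedback laws were proposed in \cite{petrus23,ecklebe}, and local exact controllability to trajectories was proved in \cite{BFS}. Safety, which is enforced through the sign of the heat input, was studied in \cite{KKsafe,KKcdc}. Our starting point is the work of Koga and Krstic \cite{KK}. They add an energy-shaping feedback to the feedforward input and obtain safety together with exponential tracking. Their result concerns the one-dimensional one-phase problem, a Gevrey reference, a large gain, and a restricted initial energy. It also uses an inertial term in the interface law. As they explain, without that term the error system contains a boundary term that the usual norms do not control.

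In several dimensions the interface has a shape, which a scalar input cannot assign, and it can become singular or change topology. Convergence of weak solutions is known for data that are asymptotically constant, periodic, or almost periodic \cite{friedman,DK,HK}. Stability for small smooth temperatures was proved in \cite{HNS}. The displacement of the free boundary of unforced weak solutions was recently estimated in \cite{PV}, where the possible degeneracy of the temperature at the interface is identified as a main obstacle. To our knowledge, the published results neither decide when solutions converge to a general time-varying reference nor give a rate for this convergence.

This paper answers the question for bounded references with nonnegative inputs, for the two-phase problem without inertia, in any dimension. The governing quantity is the heat $Q(t)$ supplied by the reference heater. Theorem~\ref{thm:main} bounds the error in terms of $Q(t)$ and gives a necessary and sufficient condition for tracking, which involves only the reference inputs and energy. Theorem~\ref{thm:exp} gives the rate $e^{-\gamma Q(t)}$ when the reference interface avoids the actuators and the steady conduction profile has no critical point between them. In a uniformly actuated slab, a bound on the reference energy replaces both conditions (Corollary~\ref{cor:slab}).

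The proofs never refer to the interface. They use Kato's inequality \cite{kato}, a time-integrated test function as in Oleinik's uniqueness proof \cite{oleinik}, contraction in $H^{-1}$ \cite{brezis}, and Duvaut's time integral of the temperature \cite{duvaut}. The two main steps are an estimate of the accumulated temperature error (Lemma~\ref{lem:occ}) and a contraction estimate (Proposition~\ref{prop:contract}). Their constants do not depend on the length of the time interval, which is why persistency of excitation is not needed.

\section{PROBLEM STATEMENT}

\subsection{Two-Phase Stefan Problem with a Heater and a Cooler}

Let $d\ge1$. Let $\Omega$ be a bounded connected smooth domain in $\mathbb R^d$, or the periodic slab $(0,L)\times\mathbb T^{d-1}$, with outer normal $n$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\bar g$ for the mean of $g$ over $\Omega$, and $z^\pm=\max\{\pm z,0\}$. The enthalpy $e(x,t)$ satisfies
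\begin{align}
e_t&=\Delta\theta,\qquad \theta=\beta(e) &&\text{in }\Omega, \label{eq:pde}\\
\partial_n\theta&=q_\h(t)\,b_\h(x)-q_\cc(t)\,b_\cc(x) &&\text{on }\partial\Omega, \label{eq:bc}
\end{align}
where
\[
\beta(e)=\alpha_{\rm l}(e-\ell)^+-\alpha_{\rm s}(e+\ell)^- .
\]
Here $\alpha_{\rm l},\alpha_{\rm s}>0$ are the diffusivities, $2\ell>0$ is the latent heat per unit volume, and $\theta$ is the temperature above the melting point multiplied by the conductivity of the phase. The material is liquid where $e\ge\ell$ and solid where $e\le-\ell$. Across a smooth interface, \eqref{eq:pde} is the classical Stefan condition.

The profiles $b_\h,b_\cc\in C^\infty(\partial\Omega)$ are nonnegative, have integral one, and have disjoint supports $\Gamma_\h,\Gamma_\cc$. The inputs are the heating power $q_\h$ and the cooling power $q_\cc$. The energy $E=\int_\Omega e$ obeys
\begin{equation}\label{eq:energy}
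\dot E=q_\h-q_\cc .
\end{equation}

We use the following standard facts \cite{damlamian,LSU}. For bounded measurable data there is a unique weak solution, with $e$ bounded, $\theta\in L^2(0,T;H^1)$ and $e_t\in L^2(0,T;(H^1)')$ on every finite interval $[0,T]$. It is the limit of smooth solutions in the following sense. For $0<\nu<\min\{1,\ell\}$, let
\[
\beta_\nu(z)=(\beta*j_\nu)(z)+\nu z,
\]
where $j_\nu\ge0$ is an even mollifier supported in $[-\nu,\nu]$. Approximate the data, boundedly and in $L^2$, by smooth initial states that are locally constant near $\partial\Omega$ and by smooth inputs that vanish near $t=0$. The resulting \emph{regularized solutions} $e^\nu$ are smooth and depend smoothly on parameters in the data. As $\nu\to0$, we have $e^\nu(t)\rightharpoonup e(t)$ in $L^2(\Omega)$ for every $t$, and $\theta^\nu\to\theta$ in $L^2(\Omega\times(0,T))$.

\begin{lemma}\label{lem:basic}
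Two weak solutions, or two regularized solutions with the same $\nu$, satisfy for $t\ge t'$
\begin{equation}\label{eq:L1}
\|e(t)-\hat e(t)\|_1\le\|e(t')-\hat e(t')\|_1+\int_{t'}^t\big(|q_\h-\hat q_\h|+|q_\cc-\hat q_\cc|\big).
\end{equation}
If the initial state, the inputs, and $\int_{t-1}^t\|\theta\|_1$ for $1\le t\le T$ are all bounded by $A$, then $|e|\le C(1+A)$ on $[0,T]$, with $C$ independent of $T$ and $\nu$.
\end{lemma}

\begin{proof}
By weak lower semicontinuity it suffices to treat regularized solutions. Multiplying the difference of the equations by an increasing approximation of ${\rm sign}(\theta-\hat\theta)$ gives \eqref{eq:L1}.

The function $z=(\theta-\beta_\nu(2\ell))^+$ is a weak subsolution of $z_t=(\alpha_{\rm l}+\nu)\Delta z$, with $\partial_nz\le CA$. Comparison with the linear Neumann problem gives $\|z(t)\|_\infty\le CA$ for $t\le1$. For $t\ge1$ and $t'\in[t-1,t-\frac12]$ it gives $\|z(t)\|_\infty\le C(\|z(t')\|_1+A)$, and we average over $t'$. The lower bound is obtained in the same way.
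\end{proof}

\subsection{Safe Trajectory Tracking}

Following the input condition of \cite{KK,KKtwo}, we call the inputs \emph{safe} if
\begin{equation}\label{eq:safe}
q_\h(t)\ge0,\qquad q_\cc(t)\ge0 .
\end{equation}
Thus the heater never cools and the cooler never heats. A reference is a weak solution $(e_\rr,\theta_\rr)$ of \eqref{eq:pde}--\eqref{eq:bc} on $[0,\infty)$, with inputs $q_\h^\rr,q_\cc^\rr$ and energy $E_\rr$. The plant starts at a time $t_0\ge0$.

\begin{assum}\label{ass:bound}
For some $M>0$ we have $0\le q_\h^\rr,q_\cc^\rr\le M$ and $|e_\rr|\le M$ for all $t\ge0$, and $\|e(t_0)\|_\infty\le M$.
\end{assum}

Since $M$ can be enlarged, every bounded initial state is admitted, including states with many interfaces or with mushy regions.

\textbf{Problem:} Find a feedback law that satisfies \eqref{eq:safe}, and determine the references that it \emph{tracks globally}. By this we mean that $\|e(t)-e_\rr(t)\|_1\to0$ for every $t_0\ge0$ and every $e(t_0)\in L^\infty(\Omega)$.

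The temperature and the liquid fraction are Lipschitz functions of $e$. Hence $\|e-e_\rr\|_1$ controls the temperature error and the volume of material that is in the wrong phase.

\section{CONTROL DESIGN}

\subsection{Heat Throughput of the Feedforward Input}

We define the \emph{throughput} by
\begin{equation}\label{eq:Q}
Q(t)=\int_{t_0}^tq_\h^\rr(t')\,dt' .
\end{equation}
By \eqref{eq:energy}, the heat removed by the reference cooler differs from $Q(t)$ by at most $2M|\Omega|$.

The geometry enters through the steady conduction profile $H\in C^\infty(\overline\Omega)$, defined by
\begin{equation}\label{eq:H}
\Delta H=0,\qquad \partial_nH=b_\h-b_\cc,\qquad \bar H=0,
\end{equation}
and through the function
\[
\omega(\eta)=\sup_{h\in\mathbb R}\big|\{x\in\Omega:|H(x)-h|\le\eta\}\big| .
\]
Since $H$ is nonconstant and analytic in $\Omega$, its level sets have measure zero. Its distribution function is therefore uniformly continuous, and $\omega(\eta)\to0$ as $\eta\to0$. Covering by intervals shows that
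\begin{equation}\label{eq:omega}
\omega(2\eta)\le2\omega(\eta),\qquad \eta\le C\omega(\eta)\quad\text{for }0<\eta\le1 .
\end{equation}

\subsection{Energy-Shaping Control with Safety Guarantee}

Let $\tilde E=E-E_\rr$, and let $c>0$ be any gain. We use the control law
\begin{equation}\label{eq:control}
q_\h=q_\h^\rr+c\,\tilde E^-,\qquad q_\cc=q_\cc^\rr+c\,\tilde E^+ .
\end{equation}
This is the tracking law of \cite{KK}, with an energy deficit assigned to the heater and an excess assigned to the cooler. The same choice of actuator is made for setpoints in \cite{KKtwo}.

\begin{proposition}\label{prop:safe}
Let Assumption~\ref{ass:bound} hold. The closed-loop system \eqref{eq:pde}, \eqref{eq:bc}, \eqref{eq:control} has a unique solution. It satisfies \eqref{eq:safe}, it is bounded uniformly in time, and
\begin{equation}\label{eq:stable}
\tilde E(t)=\tilde E(t_0)e^{-c(t-t_0)},\qquad
\|e(t)-e_\rr(t)\|_1\le2\|e(t_0)-e_\rr(t_0)\|_1 .
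\end{equation}
In the slab, with the heater on $\{x_1=0\}$ and the cooler on $\{x_1=L\}$, if $e(t_0)$ is nonincreasing in $x_1$ then so is $e(t)$ for all $t\ge t_0$.
\end{proposition}

\begin{proof}
By \eqref{eq:energy} and \eqref{eq:control}, $\dot{\tilde E}=-c\tilde E$. The inputs are therefore known bounded nonnegative functions of time, which gives existence, uniqueness and \eqref{eq:safe}. The feedback terms have total integral $|\tilde E(t_0)|\le\|e(t_0)-e_\rr(t_0)\|_1$. Lemma~\ref{lem:basic} then gives \eqref{eq:stable} and the uniform bound.

In the slab, regularize with monotone initial data and nonnegative inputs. The function $p=-\partial_1\theta$ solves $(p/\beta_\nu'(e))_t=\Delta p$ with nonnegative initial and Dirichlet data. Hence $p\ge0$, and monotonicity passes to the limit.
\end{proof}

The last statement says that the liquid remains on the heater's side of the solid. We do not claim that the interface of the plant avoids the actuators during the transient. The enthalpy model and the results below remain valid if it touches them.

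\section{STABILITY ANALYSIS}

From now on, constants depend only on $\Omega,b_\h,b_\cc,\beta,M,c$, and on $\delta$ when Assumption~\ref{ass:wall} below is in force. They do not depend on $t_0$ or on the particular reference.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:bound} hold, and let $c>0$. The closed-loop system satisfies
\begin{equation}\label{eq:main}
\|e(t)-e_\rr(t)\|_1\le C\,\omega\big((1+Q(t))^{-1/9}\big),\qquad t\ge t_0 .
\end{equation}
Moreover, \eqref{eq:control} tracks the reference globally if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\int_0^\infty q_\h^\rr\,dt=\infty$;
\item[(ii)] $\int_0^\infty q_\h^\rr\,dt<\infty$, and $E_\infty:=\lim_{t\to\infty}E_\rr(t)$ satisfies $|E_\infty|\ge\ell|\Omega|$.
\end{itemize}
\end{theorem}

If $q_\h^\rr$ is integrable, then so is $q_\cc^\rr$, and the limit $E_\infty$ exists. In case (ii) the material tends to a single phase. The exponent $1/9$ has not been optimized.

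Two further assumptions give a much faster rate. The first is a counterpart of the requirement in \cite{KK} that the interface stay inside the material. The second concerns only the apparatus. Let $h_+=\min_{\Gamma_\h}H$ and $h_-=\max_{\Gamma_\cc}H$.

\begin{assum}\label{ass:wall}
For some $\delta>0$ and almost every $(x,t)$, we have $\theta_\rr\ge0$ if ${\rm dist}(x,\Gamma_\h)<\delta$, and $\theta_\rr\le0$ if ${\rm dist}(x,\Gamma_\cc)<\delta$.
\end{assum}

\begin{assum}\label{ass:crit}
$\nabla H\ne0$ at every point of $\overline\Omega$ where $h_-<H<h_+$.
\end{assum}

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{ass:bound}--\ref{ass:crit} hold, and let $c>0$. There are constants $C,\gamma>0$ such that the closed-loop system satisfies
\begin{equation}\label{eq:exp}
\|e(t)-e_\rr(t)\|_1\le Ce^{-\gamma Q(t)},\qquad t\ge t_0 .
\end{equation}
\end{theorem}

The rest of this section proves the two theorems.

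\subsection{Reference Error System}

To prove \eqref{eq:main} and \eqref{eq:exp}, we take $t_0=0$ and fix a final time $T$. By \eqref{eq:omega}, halving $Q(T)$ or changing it by at most one affects only the constants in these estimates.

We first remove the energy error. Choose $t'\le T$ with $Q(t')=Q(T)/2$. Then $t'\ge Q(T)/(2M)$. Let $\hat e$ be the solution with the reference inputs that starts at time $t'$ from $e(t')-\tilde E(t')/|\Omega|$. This state is bounded by a constant and has energy $E_\rr(t')$. By \eqref{eq:L1} and \eqref{eq:stable},
\[
\|e(T)-\hat e(T)\|_1\le2|\tilde E(t')|\le Ce^{-cQ(T)/(2M)} .
\]
This term is admissible in both estimates. We may therefore assume that $\tilde E(0)=0$, so that the plant and the reference have the same inputs.

Next we regularize. Let $e^0$ and $e^1$ be regularized solutions that approximate $e_\rr$ and $e$, with the same nonnegative inputs and the same energy. For $\sigma\in[0,1]$, let $e^\sigma$ be the regularized solution with these inputs and with initial state $(1-\sigma)e^0(0)+\sigma e^1(0)$. Write $\theta^\sigma=\beta_\nu(e^\sigma)$.

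Since $\theta^0\to\theta_\rr$ in $L^2$, Lemma~\ref{lem:basic} bounds $e^0$ on $[0,T]$ when $\nu$ is small. Applying \eqref{eq:L1} and the lemma again, we get $|e^\sigma|\le C$ for all $\sigma$. Here and below $\nu$ is small depending on $T$, but the constants are independent of $T$, $\nu$ and $\sigma$. By weak lower semicontinuity it suffices to estimate $\|e^1(T)-e^0(T)\|_1$, with $Q$ computed from the smooth input.

We study smooth solutions of the error system
\begin{equation}\label{eq:error}
f_t=\Delta(af),\qquad\partial_n(af)=0,\qquad\int_\Omega f=0,
\end{equation}
where $a(x,t)>0$ is smooth. It arises in two ways:
\begin{itemize}
\item[(a)] $f=e^\sigma-e^0$, and $a$ is the slope of the chord of $\beta_\nu$ between $e^0$ and $e^\sigma$. Then $|\theta^0|\le Ca$.
\item[(b)] $f=\partial_\sigma e^\sigma$ and $a=\beta_\nu'(e^\sigma)$. Then $|\theta^\sigma|\le Ca$.
\end{itemize}
To verify these inequalities, note that $\beta_\nu$ is increasing, vanishes at $0$, is convex on $[0,\infty)$, and is concave on $(-\infty,0]$. Let $|y|,|z|\le A$ and $z\ne0$. If $yz\ge0$, the slope between $y$ and $z$ is at least $\beta_\nu(z)/z$. If $yz<0$, then $|\beta_\nu(z)-\beta_\nu(y)|\ge|\beta_\nu(z)|$. In both cases the slope is at least $|\beta_\nu(z)|/(2A)$.

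We measure the error by
\[
m(t)=\|f(t)\|_1,\qquad
N(t)=\sup_{\|\zeta\|_{H^1}\le1}\int_\Omega|f(t)|\zeta,\qquad
V(t)=\int_\Omega f\,(-\Delta)^{-1}f,
\]
where the inverse is taken with Neumann conditions on functions of mean zero. We have $m\le CN$ and, by Poincar\'e's inequality, $V\le CN^2$. On an interval $[t_1,t_2]$ we set
\[
w=a|f|,\qquad Z(x)=\int_{t_1}^{t_2}w\,dt,\qquad D=\iint af^2,
\]
where $\iint$ denotes integration over $\Omega\times(t_1,t_2)$. Multiplying \eqref{eq:error} by $(-\Delta)^{-1}f$ gives
\begin{equation}\label{eq:V}
V(t_1)-V(t_2)=2D .
\end{equation}

Let $\varphi(x,t)\ge0$ be Lipschitz. Multiplying \eqref{eq:error} by $\varphi$ times an increasing approximation of ${\rm sign}(af)$ gives Kato's inequality
\begin{equation}\label{eq:kato1}
\Big[\int_\Omega|f|\varphi\Big]_{t_1}^{t_2}\le\iint\big(|f|\varphi_t-\nabla w\cdot\nabla\varphi\big).
\end{equation}
In particular, $m$ is nonincreasing. If $\varphi$ is $C^2$ in $x$, integration by parts gives
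\begin{equation}\label{eq:kato2}
\Big[\int_\Omega|f|\varphi\Big]_{t_1}^{t_2}\le\iint|f|(\varphi_t+a\Delta\varphi)-\int_{t_1}^{t_2}\!\!\int_{\partial\Omega}w\,\partial_n\varphi .
\end{equation}

\subsection{Estimates Independent of the Length of the Time Interval}

In case (a), $Z$ is the time integral of the absolute temperature error. Bounding it by $\sqrt D$ through the Cauchy--Schwarz inequality would cost a factor $\sqrt{t_2-t_1}$. The next lemma avoids this factor.

\begin{lemma}\label{lem:occ}
Every smooth solution of \eqref{eq:error} satisfies
\begin{equation}\label{eq:occ}
\frac12\|\nabla Z\|_2^2+\int_\Omega Z\,|f(t_2)|\le D .
\end{equation}
Consequently,
\begin{equation}\label{eq:Z}
\|Z-\bar Z\|_{H^1}\le C\sqrt D,\qquad m(t_2)\,\bar Z\le D+CN(t_2)\sqrt D .
\end{equation}
\end{lemma}

\begin{proof}
Take $\varphi(x,t)=\int_{t_1}^tw(x,t')\,dt'$ in \eqref{eq:kato1}. The left side equals $\int_\Omega Z|f(t_2)|$. On the right side, $|f|\varphi_t=af^2$ and $\nabla w\cdot\nabla\varphi=\frac12\partial_t|\nabla\varphi|^2$. This proves \eqref{eq:occ}. The first bound in \eqref{eq:Z} follows from Poincar\'e's inequality. The second follows from the first and from
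\[
m(t_2)\bar Z=\int_\Omega Z|f(t_2)|-\int_\Omega(Z-\bar Z)|f(t_2)| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:int}
For every $\sigma\in[0,1]$ we have $\int_0^T\|\theta^\sigma-\theta^0\|_1\,dt\le C$.
\end{lemma}

\begin{proof}
We use case (a), where $w=|\theta^\sigma-\theta^0|$ and $|f|\le C$. Choose $p\in(1,2)$ such that $L^p\subset(H^1)'$. Then $N\le C\|f\|_p\le Cm^{1/p}$.

Let $m_j=2^{-j}m(0)$, and consider the time interval on which $m_{j+1}\le m\le m_j$. There \eqref{eq:V} gives $D\le Cm_j^{2/p}$, and \eqref{eq:Z} gives $\bar Z\le Cm_j^{2/p-1}$. These bounds are summable over $j\ge0$. Times at which $m=0$ contribute nothing.
\end{proof}

The throughput enters through the time integral of the temperature.

\begin{lemma}\label{lem:W}
Let $(e,\theta)=(e^\sigma,\theta^\sigma)$. For $t\in[t_1,t_2]$, set
\[
W(x,t)=\int_t^{t_2}\theta(x,t')\,dt',\qquad k(t)=Q(t_2)-Q(t).
\]
Then $\Delta W=e(t_2)-e(t)$, and there is a constant $C_0\ge1$ such that
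\begin{equation}\label{eq:W}
W=k(t)H+\bar W(t)+R,\qquad\|R(t)\|_{C^1(\overline\Omega)}\le C_0 .
\end{equation}
\end{lemma}

\begin{proof}
Integrate \eqref{eq:pde}--\eqref{eq:energy} in time. The function $R$ defined by \eqref{eq:W} has mean zero and satisfies
\[
\Delta R=e(t_2)-e(t),\qquad\partial_nR=\big(E(t_2)-E(t)\big)b_\cc .
\]
The $W^{2,p}$ estimate for the Neumann problem, with $p>d$, gives the bound.
\end{proof}

\subsection{The Tracking Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the estimate \eqref{eq:main}.} Let $f=e^1-e^0$, and put
\[
m_*=m(T),\qquad\eta=(1+Q(T))^{-1/9},\qquad K=2C_0/\eta,\qquad J=\lfloor Q(T)/K\rfloor .
\]
If $J=0$, then $Q(T)\le C$ and the estimate is trivial. It is also trivial if $m_*\le2\omega(\eta)\sup|f|$. We exclude both cases. Then $J\ge\eta^{-8}/C$, and $[0,T]$ contains $J$ consecutive intervals with throughput $K$ each.

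Let $[t_1,t_2]$ be one of them. Take $W$ from Lemma~\ref{lem:W} with $\sigma=0$, and let
\[
\varphi=\big(1+W^2/K^2\big)^{-1}.
\]
Then $\varphi(t_2)=1$ and $|\varphi_t|\le|\theta^0|\le Ca$. Since $|\nabla W|\le CK$ and $|\Delta W|\le C$, we also have $|\Delta\varphi|\le C$ and $|\partial_n\varphi|\le C$. We apply \eqref{eq:kato2}, the trace inequality, and \eqref{eq:Z}. Since $D$, $N$ and $m$ are bounded, we obtain
\begin{equation}\label{eq:window}
\int_\Omega|f(t_1)|\big(1-\varphi(t_1)\big)
\le m(t_1)-m(t_2)+C\|Z\|_{H^1}
\le m(t_1)-m(t_2)+\frac{C\sqrt D}{m_*}.
\end{equation}

By \eqref{eq:W}, $|W(t_1)|/K\ge\eta/2$ outside a set of measure at most $\omega(\eta)$. Outside this set, $1-\varphi(t_1)\ge\eta^2/5$. The integral of $|f(t_1)|$ over the set is at most $m_*/2$, while $m(t_1)\ge m_*$. Hence the left side of \eqref{eq:window} is at least $\eta^2m_*/10$.

By \eqref{eq:V}, the sum of the dissipations $D$ over the $J$ intervals is bounded. Summing \eqref{eq:window} therefore gives
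\[
J\eta^2m_*\le C+C\sqrt J/m_*\le C\sqrt J/m_* .
\]
Thus $m_*^2\le C\eta^{-2}J^{-1/2}\le C\eta^2$. Together with \eqref{eq:omega}, this proves \eqref{eq:main}. In particular, (i) implies global tracking.

\emph{Step 2: sufficiency of (ii).} In the last two steps we work with weak solutions. Suppose that $E_\infty\ge\ell|\Omega|$; the other sign is symmetric. The closed-loop inputs are integrable, $\theta$ is bounded, and $E(t)\to E_\infty$. Testing \eqref{eq:pde} with $\theta$ gives $\int_{t_0}^\infty\|\nabla\theta\|_2^2\,dt<\infty$. Hence $\theta(t_j)$ converges in $L^2$ to a constant $\theta_\infty$ along some sequence $t_j\to\infty$.

If $\theta_\infty>0$, then $e(t_j)\to\ell+\theta_\infty/\alpha_{\rm l}$ in $L^1$. If $\theta_\infty\le0$, then $(e(t_j)-\ell)^+\to0$ in $L^1$, and $\int_\Omega(e(t_j)-\ell)$ has a nonnegative limit, so $e(t_j)\to\ell$ in $L^1$. In both cases the limit is a constant, which must equal $E_\infty/|\Omega|$. Constants are solutions with zero input, so \eqref{eq:L1} gives $e(t)\to E_\infty/|\Omega|$ as $t\to\infty$. The same argument applies to $e_\rr$.

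\emph{Step 3: necessity.} Suppose that the reference inputs are integrable and $|E_\infty|<\ell|\Omega|$. Choose $g:\Omega\to\{-1,1\}$ with mean zero. For large $t_0$, consider the two initial states
\[
e_\pm(t_0)=\bar e_\rr(t_0)\pm\big(\ell-|\bar e_\rr(t_0)|\big)g .
\]
Both have energy $E_\rr(t_0)$, so the feedback terms vanish. Both take values in $[-\ell,\ell]$, so they are equilibria for zero input. By \eqref{eq:L1},
\[
\|e_+(t)-e_-(t)\|_1\ge2\Big(\ell|\Omega|-|E_\rr(t_0)|-\int_{t_0}^\infty(q_\h^\rr+q_\cc^\rr)\Big)
\]
for all $t\ge t_0$. The right side is positive when $t_0$ is large. At least one of the two solutions then fails to converge to the reference.
\end{proof}

\begin{remark*}
Step 3 shows why references that come to rest, as those in \cite{KK} do, behave differently when $d\ge2$. In one dimension, the energy determines the equilibrium with liquid on the left of a single interface. In a slab with $d\ge2$, every graph that bounds the same liquid volume gives an equilibrium with the same energy, and Step 3 can be carried out with two such graphs.
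\end{remark*}

\subsection{Lyapunov Analysis}

Let Assumptions~\ref{ass:wall} and~\ref{ass:crit} hold. Fix $\sigma$, write $(e,\theta)=(e^\sigma,\theta^\sigma)$, and let $f$ and $a$ be as in case (b). Thus $\nabla\theta=a\nabla e$.

Since $\partial_nH\ge0$ on $\Gamma_\h$, Hopf's lemma shows that no point of $\Gamma_\h$ is a local minimum of $H$ in $\overline\Omega$. Similarly, no point of $\Gamma_\cc$ is a local maximum. Hence there are $\kappa>0$ and balls $B_\h,B_\cc\subset\Omega$, within distance $\delta$ of $\Gamma_\h$ and $\Gamma_\cc$ respectively, such that
\[
H\le h_+-2\kappa\ \text{ on }B_\h,\qquad H\ge h_-+2\kappa\ \text{ on }B_\cc .
\]
Assumption~\ref{ass:wall}, the convergence $\theta^0\to\theta_\rr$, and Lemma~\ref{lem:int} give
\begin{equation}\label{eq:balls}
\int_0^T\!\!\int_{B_\h}\theta^-+\int_0^T\!\!\int_{B_\cc}\theta^+\le C .
\end{equation}

We first construct a bounded weight that decreases at every point once enough heat has passed.

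\begin{lemma}\label{lem:weight}
There are constants $K,C_1,C>0$ and $\Lambda\ge C_1+2$ with the following property. On every interval $[t_1,t_2]\subset[0,T]$ with $Q(t_2)-Q(t_1)=K$, we have $|W|\le C$, and there are a smooth function $\Theta$ and a function $X\ge0$ such that
\begin{gather}
0\le\Theta\le\Lambda,\qquad\Theta(t_1)\ge C_1+1,\qquad\Theta(t_2)\le C_1,\qquad|\partial_n\Theta|\le C,\label{eq:Th1}\\
|\Theta_t|\le Ca(1+|\nabla e|),\qquad|\nabla\Theta|\le C(1+X),\qquad\Delta\Theta\ge X^2-C(1+|\nabla e|).\label{eq:Th2}
\end{gather}
\end{lemma}

\begin{proof}
Until $K$ is fixed, constants do not depend on it. Averaging \eqref{eq:W} over the two balls and using \eqref{eq:balls}, we find
\begin{equation}\label{eq:mean}
-k(t)(h_+-2\kappa)-C\le\bar W(t)\le-k(t)(h_-+2\kappa)+C .
\end{equation}
Hence $|W(t_1)|\ge\kappa K-C$ outside the compact, possibly empty, set
\[
S=\{x\in\overline\Omega:h_-+\kappa\le H(x)\le h_+-\kappa\}.
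\]
On $S$, Assumption~\ref{ass:crit} and \eqref{eq:W} give $|\nabla W(t_1)|\ge K/C-C_0$. The set $S$ does not meet $\Gamma_\h\cup\Gamma_\cc$. Choose a smooth cutoff $0\le\chi\le1$ that equals one on $S$ and vanishes near $\Gamma_\h\cup\Gamma_\cc$.

Let $P$ be the mean-zero solution of $\Delta P=e(t_2)-\bar e(t_2)$, $\partial_nP=0$. Then $\|P\|_{C^1}\le C$. Define
\[
Y=W-P,\qquad\Theta=Y^2+\chi^2|\nabla Y|^2,\qquad X=\chi|D^2Y| .
\]
Since $Y(t_2)=-P$, we have $\Theta(t_2)\le C_1$ with $C_1$ independent of $K$. The lower bounds above give $\Theta(t_1)\ge C_1+1$ on $\overline\Omega$ if $K$ is large. We fix such a $K$. By \eqref{eq:W} and \eqref{eq:mean}, $W$ and $Y$ are then bounded in $C^1(\overline\Omega)$ throughout $[t_1,t_2]$. This determines $\Lambda$.

We have $Y_t=-\theta$ and $\Delta Y=\bar e(t_2)-e$. The bound on $\Theta_t$ follows from $|\theta|\le Ca$ and $\nabla\theta=a\nabla e$. The bound on $\nabla\Theta$ is immediate. Moreover,
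\begin{align*}
\Delta\Theta={}&2|\nabla Y|^2+2Y\Delta Y+2X^2-2\chi^2\nabla Y\cdot\nabla e\\
&+8\chi\,\nabla\chi\cdot D^2Y\,\nabla Y+|\nabla Y|^2\Delta(\chi^2),
\end{align*}
and Young's inequality gives the last bound in \eqref{eq:Th2}.

Finally, $\partial_nY=0$ on $\partial\Omega\setminus(\Gamma_\h\cup\Gamma_\cc)$. Differentiating this identity along the tangent vector $\nabla Y$ shows that $\big|\partial_n|\nabla Y|^2\big|\le C|\nabla Y|^2$ there. Since $\chi$ vanishes near the actuators, $|\partial_n\Theta|\le C$.
\end{proof}

The term $|\nabla e|$ in \eqref{eq:Th2} concentrates on the interface as $\nu\to0$. The next lemma takes the place of a trace theorem on that interface.

\begin{lemma}\label{lem:trace}
On every interval as in Lemma~\ref{lem:weight}, and for every $\zeta\in H^1(\Omega)$,
\[
\iint\zeta^2a|\nabla e|^2\le C\|\zeta\|_{H^1}^2 .
\]
\end{lemma}

\begin{proof}
Let $G(z)=\int_0^zy\beta_\nu'(y)\,dy$. Then $0\le G(e)\le C|\theta|$, $\nabla G(e)=e\nabla\theta$, and $\Delta G(e)=ee_t+a|\nabla e|^2$. Set
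\[
U=\int_{t_1}^{t_2}G(e)\,dt,\qquad\mu=\int_{t_1}^{t_2}a|\nabla e|^2\,dt .
\]
The inputs are nonnegative, and their integrals over the interval are at most $K+C$. Therefore
\begin{equation}\label{eq:U}
U\ge0,\qquad\mu\ge0,\qquad|\Delta U-\mu|\le C,\qquad|\partial_nU|\le C .
\end{equation}

We claim that $U\le C$. Since $|\theta|=\theta+2\theta^-$, the bound $|W|\le C$ and \eqref{eq:balls} give $\int_{B_\h}U\le C$. Testing $-\Delta U\le C$ with $U$, and using the trace and Poincar\'e inequalities, we get
\[
\|\nabla U\|_2^2\le C\|U\|_{H^1}\le C(\|\nabla U\|_2+1).
\]
Thus $U$ is bounded in $H^1$. It is a nonnegative subsolution of a Neumann problem with bounded data, so the standard $L^2$--$L^\infty$ estimate proves the claim.

Next we test $-\Delta U\le C$ with $U\zeta^2$. This gives
\[
\|\zeta\nabla U\|_2^2\le C\|\zeta\nabla U\|_2\|\nabla\zeta\|_2+C\|\zeta\|_{H^1}^2,
\]
and so $\|\zeta\nabla U\|_2\le C\|\zeta\|_{H^1}$. Finally, testing $\mu\le\Delta U+C$ with $\zeta^2$ gives
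\[
\int_\Omega\zeta^2\mu\le2\|\zeta\nabla U\|_2\|\nabla\zeta\|_2+C\|\zeta\|_{H^1}^2\le C\|\zeta\|_{H^1}^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:contract}
There are constants $\lambda\in(0,1)$ and $C$ such that, on every interval as in Lemma~\ref{lem:weight},
\begin{equation}\label{eq:contract}
N(t_2)\le\lambda N(t_1)+C\sqrt D .
\end{equation}
\end{proposition}

\begin{proof}
By linearity of \eqref{eq:error}, we may assume that $N(t_2)=1$. We may also assume that $D\le1$.

\emph{Step 1: a test function for $N(t_2)$.} Let $\psi$ solve
\[
\psi-\Delta\psi=|f(t_2)|,\qquad\partial_n\psi=0 .
\]
Then $\psi\in C^2(\overline\Omega)$, $\psi>0$, and $\|\psi\|_{H^1}^2=\int_\Omega|f(t_2)|\psi=N(t_2)^2=1$. Put
\[
s=\frac1{2(\Lambda-C_1)},\qquad\rho=\frac{s}{m(t_2)},\qquad
\zeta=\frac{\psi^2}{\psi+\rho},\qquad F=\frac{\psi^2+|\nabla\psi|^2}{\psi+\rho}.
\]
As a function of $\psi$, $\zeta$ satisfies
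\[
\psi-\rho\le\zeta\le\psi,\qquad0\le\zeta'\le\min\Big\{1,\frac{2\psi}{\psi+\rho}\Big\},\qquad0\le\zeta''\le\frac2{\psi+\rho}.
\]
Together with $\Delta\psi\le\psi$, these bounds give
\begin{gather}
\|\zeta\|_{H^1}\le1,\qquad\int_\Omega|f(t_2)|\zeta\ge1-s,\qquad\partial_n\zeta=0,\label{eq:z1}\\
\zeta\le F,\qquad|\nabla\zeta|\le F,\qquad|\nabla\zeta|^2\le4\zeta F,\qquad\Delta\zeta\le2F .\label{eq:z2}
\end{gather}

\emph{Step 2: the terms containing $Z$.} We claim that
\begin{equation}\label{eq:ZF}
\int_\Omega ZF+\int_{\partial\Omega}Z\zeta\le C\sqrt D .
\end{equation}
For $g\in H^1$, testing $\psi-\Delta\psi\ge0$ with $g^2/\psi$ gives the Hardy inequality $\|g\nabla\psi/\psi\|_2\le2\|g\|_{H^1}$. Hence
\[
\int_\Omega|g|F\le\|g\|_2\|\psi\|_2+\|g\nabla\psi/\psi\|_2\|\nabla\psi\|_2\le3\|g\|_{H^1}.
\]
We also have $\int_\Omega F\le1/\rho=m(t_2)/s$. Taking $g=Z-\bar Z$ and using both parts of \eqref{eq:Z}, we obtain
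\[
\int_\Omega ZF\le3\|Z-\bar Z\|_{H^1}+m(t_2)\bar Z/s\le C\sqrt D .
\]
For the boundary term, the trace inequality in $W^{1,1}$ and \eqref{eq:z2} give
\[
\int_{\partial\Omega}Z\zeta\le C\int_\Omega\big(Z\zeta+Z|\nabla\zeta|+\zeta|\nabla Z|\big)\le C\int_\Omega ZF+C\|\nabla Z\|_2 .
\]
This proves \eqref{eq:ZF}.

\emph{Step 3: Kato's inequality.} Let $\varphi=(\Lambda-\Theta)\zeta\ge0$. By \eqref{eq:Th2}, \eqref{eq:z2} and Young's inequality,
\begin{align*}
\Delta\varphi&=-\zeta\Delta\Theta-2\nabla\Theta\cdot\nabla\zeta+(\Lambda-\Theta)\Delta\zeta\\
&\le-\zeta X^2+C\zeta(1+|\nabla e|)+C(1+X)|\nabla\zeta|+2\Lambda F\\
&\le C\big(F+\zeta|\nabla e|\big).
\end{align*}
It follows that $\varphi_t+a\Delta\varphi\le Ca(F+\zeta|\nabla e|)$. On the boundary, $|\partial_n\varphi|\le C\zeta$. By Lemma~\ref{lem:trace},
\[
\iint a|f|\,\zeta|\nabla e|\le\sqrt D\,\Big(\iint\zeta^2a|\nabla e|^2\Big)^{1/2}\le C\sqrt D .
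\]
With \eqref{eq:ZF}, this shows that the right side of \eqref{eq:kato2} is at most $C\sqrt D$. Estimating the left side by \eqref{eq:Th1} and \eqref{eq:z1}, we get
\[
(\Lambda-C_1)(1-s)\le(\Lambda-C_1-1)N(t_1)+C\sqrt D .
\]
The left side equals $\Lambda-C_1-\frac12$. This proves \eqref{eq:contract} with $\lambda=(\Lambda-C_1-1)/(\Lambda-C_1-\frac12)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Squaring \eqref{eq:contract} and using convexity gives $N(t_2)^2\le\lambda N(t_1)^2+2C_2D$ for some constant $C_2$. Consider the Lyapunov functional
\[
\mathcal V=N^2+C_2V .
\]
By \eqref{eq:V} and $V\le CN^2$, there is a constant $\lambda_1\in(0,1)$ such that
\[
\mathcal V(t_2)\le\mathcal V(t_1)-(1-\lambda)N(t_1)^2\le\lambda_1\mathcal V(t_1)
\]
on every interval with throughput $K$. We apply this on $\lfloor Q(T)/K\rfloor$ consecutive intervals starting at $t=0$. Since $\mathcal V(0)\le C$, $m\le CN$, and $m$ is nonincreasing, we obtain
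\[
\|\partial_\sigma e^\sigma(T)\|_1\le Ce^{-\gamma Q(T)},\qquad\gamma=\frac{|\log\lambda_1|}{2K}.
\]
Integration over $\sigma\in[0,1]$ gives the same bound for $\|e^1(T)-e^0(T)\|_1$. The reductions of Section~IV-A then give \eqref{eq:exp}, with a smaller $\gamma$.
\end{proof}

\section{EXAMPLES}

\subsection{The Slab}

Place the heater on $\{x_1=0\}$ and the cooler on $\{x_1=L\}$. If the profiles are positive on these faces, then $-\partial_1H$ is harmonic with positive boundary values. Assumption~\ref{ass:crit} then holds by the maximum principle. For constant profiles, Assumption~\ref{ass:wall} can be replaced by a condition on the energy.

\begin{corollary}\label{cor:slab}
Let $b_\h$ and $b_\cc$ be constant on the two faces of the slab. Let Assumption~\ref{ass:bound} hold, and suppose that $|E_\rr(t)|\le(\ell-\delta_0)|\Omega|$ for some $\delta_0>0$ and all $t$. Then \eqref{eq:exp} holds for every $c>0$, with constants that also depend on $\delta_0$. The reference need not be planar.
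\end{corollary}

\begin{proof}
Let $e_*$ be the solution with the reference inputs and the constant initial state $\bar e_\rr(t_0)$. It depends only on $(x_1,t)$ and has energy $E_\rr$. For its regularization, $p=-\partial_1\theta$ solves $p_t=\partial_1(\beta_\nu'(e)\partial_1p)$ with data in $[0,M]$. Hence $0\le-\partial_1\theta_*\le M$.

The energy condition forces $\theta_*(\cdot,t)$ to vanish somewhere for almost every $t$, so $|e_*|\le C$. If $\theta_*<0$ at $x_1=\delta$, then $e_*\le-\ell$ for $x_1\ge\delta$, and therefore $\bar e_*\le-\ell+C\delta$. This is impossible when $C\delta<\delta_0$. The same argument applies at the cooler, so $e_*$ satisfies Assumption~\ref{ass:wall}.

The law \eqref{eq:control} depends on the reference only through its inputs and its energy. Thus $e$ and $e_\rr$ are both closed-loop solutions for the reference $e_*$. We apply Theorem~\ref{thm:exp} to each of them.
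\end{proof}

For instance, let $q_\h^\rr=q_\cc^\rr=q_0(1+t)^{-r}$ with $q_0>0$, $r\ge0$, and $|E_\rr(0)|<\ell|\Omega|$. Global tracking holds if and only if $r\le1$. For some $\gamma'>0$, the error is $O(\exp(-\gamma't^{1-r}))$ when $r<1$, and $O(t^{-\gamma'})$ when $r=1$.

\subsection{Planar Domains}

Assumption~\ref{ass:crit} holds in every smooth bounded simply connected planar domain in which $\Gamma_\h$ and $\Gamma_\cc$ are arcs. Indeed, the harmonic conjugate $H^*$ has tangential derivative $b_\h-b_\cc$. It is therefore monotone on each actuator, maximal on one insulated arc, and minimal on the other. Hopf's lemma gives $\nabla H^*\ne0$ on the insulated arcs. An interior critical point $x_0$ would force $H^*-H^*(x_0)$ to change sign at least four times on $\partial\Omega$, by Kneser's argument \cite[Ch.~3]{duren}, and this is impossible.

When the heater and the cooler alternate along the boundary, critical points can occur. The next result shows that Assumption~\ref{ass:crit} cannot be dropped from Theorem~\ref{thm:exp}. It also shows that the right side of \eqref{eq:main} cannot be replaced by a negative power of $1+Q(t)$ with an exponent independent of the apparatus.

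\begin{proposition}\label{prop:slow}
Let $\Omega$ be the unit disc, let $\alpha_{\rm l}=\alpha_{\rm s}=\alpha$, and let $j\ge3$ be an integer. There are profiles, a reference with $q_\h^\rr=q_\cc^\rr=1$, and an initial state at $t_0=0$, satisfying Assumptions~\ref{ass:bound} and~\ref{ass:wall}, such that for every gain
\[
\|e(t)-e_\rr(t)\|_1\ge C^{-1}t^{-2/(j-2)},\qquad t\ge1 .
\]
\end{proposition}

\begin{proof}
Let $\Sigma$ be the sector of polar angles $(0,\pi/j)$. Choose $b_\h-b_\cc$ odd under reflection across the two lines that bound $\Sigma$, and equal on the open arc of $\Sigma$ to a nonnegative function with compact support. Then $H$ has the same symmetry and is positive in $\Sigma$ and on its open arc. Its Fourier expansion gives $|H(x)|\le C|x|^j$.

The steady state $\theta_\rr=H$, $e_\rr=H/\alpha+\ell\,{\rm sign}\,H$ is a reference with unit inputs and zero energy. It satisfies Assumption~\ref{ass:wall}. We take $e(0)=0$, so the feedback terms vanish.

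The regularized solutions inherit the odd symmetry. They vanish on the sides of $\Sigma$ and have nonnegative flux on its arc. Hence they are nonnegative in $\Sigma$, and so is $\theta$. The function $I=\int_0^t\theta\,dt'$ satisfies $\Delta I=e(t)\ge0$ in $\Sigma$. It vanishes on the sides and has normal derivative $t\,\partial_nH$ on the arc. By comparison, $0\le I\le tH$ in $\Sigma$.

Fix a nonzero function $\phi\in C_c^\infty(\Sigma)$ with $0\le\phi\le1$, and let $\phi_r(x)=\phi(x/r)$ for $0<r\le1$. Since $e_\rr\ge\ell$ in $\Sigma$,
\[
\|e(t)-e_\rr\|_1\ge\int_\Omega e_\rr\phi_r-\int_\Omega I\Delta\phi_r\ge\ell r^2\int_\Sigma\phi-Ctr^j .
\]
Taking $r$ to be a small multiple of $t^{-1/(j-2)}$ completes the proof.
\end{proof}

\end{document}
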